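# Exact Instance Attribution for Gradient Boosting When the Trees Are Regrown

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance attributions for gradient boosting machines (GBMs) treat the fitted trees as fixed, although retraining on perturbed targets selects different trees. We determine the effect of the training targets with this selection included. Squared-error boosting with best-gain trees and learning rate $\lambda$ stays within relative distance $\sqrt{3\lambda}$ of a map whose residuals are nonexpansive in the targets, whatever the sample size and the number and size of the trees. The Jacobian $J$ of this map decomposes its fitted values exactly. Our main theorem gives $J$ in closed form for stumps and all other rank-one least-squares learners, on any design. A backward pass recovers a row of $J$ from one fitted model with $T$ trees and $N$ instances in $O(TN)$ time, with error vanishing as $\lambda\to0$. The trace of $J$ is an unbiased estimate of the degrees of freedom of the limit. For trees of any size and fixed $\lambda$, we compute a nearly optimal additive predictor of retraining. Finally, we show that fixed-structure weights can be asymptotically uncorrelated with $J$, and that top-down trees of depth two can defeat every additive attribution.

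## 1 Introduction

What would a model have predicted if its training targets had been different? For GBMs, the available answers assume that the trees would have stayed the same. Geertsema and Lu (2023) write the fitted values of a squared-error GBM as $\hat y=Ky$ and compute any row of $K$, the *AXIL weights* of one prediction, in $O(TN)$ time. They assess faithfulness under retraining by experiment. They also introduce the end-to-end target-response Jacobian of a learner, and leave its faithfulness and efficient computation open.

For a GBM it is unclear at first what this Jacobian should be. The map $F_\lambda$ from targets to retrained fitted values jumps wherever a selected split changes. Between jumps its derivative is $K$, so differentiation misses the entire effect of tree selection.

We show that the jumps add up to a derivative of their own. Fix the horizon $\theta=\lambda T$ and let each round choose a tree of maximal gain. Then $F_\lambda$ converges to a Lipschitz map $F$ as $\lambda\to0$, and for almost every $y$,

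$$F(y)=Jy,\qquad J\xi=\lim_{\varepsilon\to0}\ \lim_{\lambda\to0}\frac{F_\lambda(y+\varepsilon\xi)-F_\lambda(y)}{\varepsilon}.\tag{1}$$

Both terms in the numerator are trained from scratch. AXIL corresponds to taking $\varepsilon\to0$ first.

One might expect $J$ to depend on all the splits that narrowly lost. For stumps, however, the training curve alone determines it. The limiting residual follows a polygon, and each edge and each corner contributes one rank-one update to $J$.

We make five contributions:

1. a dimension-free stability bound for retraining, and the decomposition (1) (Theorems 2 and 3);
2. a closed form for $J$, and hence for the degrees of freedom, for rank-one learners (Theorem 5);
3. a consistent $O(TN)$ algorithm for its rows that needs no retraining (Theorem 7);
4. a guarantee at fixed $\lambda$ for trees of any size (Theorem 8);
5. boundary results for fixed-structure weights and top-down trees (Theorem 9 and Proposition 10).

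Like AXIL, our results concern changes to targets, and we do not treat deletion of instances. The closed form is limited to rank-one learners. Learners that do not maximise the gain are covered only up to an explicit error term, which Proposition 10 shows cannot be removed.

## 2 Related work

### 2.1 Training-data attribution

AXIL builds on the linear-smoother view of boosting (Bühlmann and Yu, 2003). LeafInfluence (Sharchilev et al., 2018), BoostIn and TREX (Brophy et al., 2023) also work with the fitted trees. Datamodels (Ilyas et al., 2022) include structural change by regressing on many retrainings, and Saunshi et al. (2023) study such regressions through harmonic analysis. Section 5.2 uses a Gaussian version of their criterion. Its construction combines smoothing of a maximum (Nesterov, 2005; Mensch and Blondel, 2018) with differentiation through training (Ilyas and Engstrom, 2025). What we add is a guarantee for the original, discontinuous learner.

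### 2.2 Small learning rates and degrees of freedom

Efron et al. (2004) and Hastie et al. (2007) describe the polygonal path of infinitesimal forward stagewise regression. Freund et al. (2017) identify componentwise boosting as a subgradient method, and Su et al. (2026) use the corresponding differential inclusion. We apply this idea to trees and to dependence on the targets. Dombry and Duchamps (2021, 2026) develop small-learning-rate theory for trees after replacing the best split by a softmax choice. We keep the hard maximum.

Bühlmann and Hothorn (2007) proposed $\operatorname{tr}K$ as the degrees of freedom of boosting. Hastie (2007) showed that it can be far too small, using designs where the stagewise and lasso paths coincide, and suggested seeking a correction. The rejoinder adopted the active-set size as an approximation. Tibshirani (2015) studies the contribution of jumps to degrees of freedom more generally. To our knowledge, Theorem 5 gives the first exact correction for the small-learning-rate limit on arbitrary designs.

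## 3 The Retraining Decomposition

The features are fixed throughout. Norms are Euclidean or operator norms unless marked otherwise. Let $C=I-\mathbf 1\mathbf 1^\top/N$, with range $H$. The leaf-averaging operator of a tree restricts to an orthogonal projection of $H$.

Let $\mathcal P$ be any finite list of at least two orthogonal projections of $H$, not all zero. An example is the list given by all trees with at most $L$ leaves. A *run* with $0<\lambda\le1$ and $\lambda T=\theta$ is

$$r_0=Cy,\qquad r_t=(I-\lambda W_t)r_{t-1},\qquad F_\lambda(y)=y-r_T,$$

where $W_t\in\mathcal P$ depends measurably on $y$. Its AXIL matrix is

$$K=I-(I-\lambda W_T)\cdots(I-\lambda W_1)C.$$

### 3.1 The boosting flow

The *gain* of $W$ at $r$ is $\|Wr\|^2$. Define

$$\tau(r)=\max_{W\in\mathcal P}\|Wr\|,\qquad \Phi=\tfrac12\tau^2,\qquad \mathcal D=\lambda\sum_{t=1}^T\big(\tau(r_{t-1})^2-\|W_tr_{t-1}\|^2\big).$$

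We call $\mathcal D$ the *deficit* of the run, and call the run *best-gain* if $\mathcal D=0$. Ties may be broken arbitrarily. Ordinary stump boosting, componentwise least squares and boosting with optimal trees are all best-gain.

The function $\Phi$ is convex, with $\partial\Phi(r)=\operatorname{conv}\{Wr:\|Wr\|=\tau(r)\}$. For any finite convex function on a Euclidean space, the inclusion

$$\rho'(s)\in-\partial\Phi(\rho(s))\quad\text{for almost every }s\ge0\tag{2}$$

has a unique Lipschitz solution from each initial point, and the distance between two solutions is nonincreasing (Brézis, 1973, Theorem 3.1). We take $\rho(0)=Cy$ and set

$$F(y)=y-\rho(\theta).$$

**Lemma 1 (Tracking).** *Let $\psi_t\le\tau$ be seminorms on $H$ with differentiable squares. Let $0<\eta\le1$, $x_0=Cy$ and $x_{t+1}=x_t-\eta\nabla(\frac12\psi_t^2)(x_t)$. Then $\eta\sum_t\psi_t(x_t)^2\le\|Cy\|^2$, and for every $n$,*

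$$\|x_n-\rho(n\eta)\|^2\le3\eta\|Cy\|^2+\eta\sum_{t<n}\big(\tau(x_t)^2-\psi_t(x_t)^2\big).$$

*Proof.* See Appendix A. ∎

**Theorem 2 (Stability of retraining).** *The map $y\mapsto y-F(y)$ is nonexpansive, and every run satisfies*

$$\|F_\lambda(y)-F(y)\|^2\le3\lambda\|Cy\|^2+\mathcal D.\tag{3}$$

*If each selected tree attains at least $1/(1+\kappa)$ of the best gain, then $\mathcal D\le\kappa\|Cy\|^2$.*

*Proof.* The first claim is the contraction property of (2). The other two are Lemma 1 with $\eta=\lambda$ and $\psi_t(r)=\|W_{t+1}r\|$. ∎

Two best-gain runs on targets $y$ and $y'$ therefore end with residuals at distance at most

$$\|y-y'\|+\sqrt{3\lambda}\,\big(\|Cy\|+\|Cy'\|\big),$$

even if they have no tree in common. The order $\lambda$ in (3) is sharp (Appendix A).

### 3.2 The retraining Jacobian

**Theorem 3 (Exact decomposition).** *The map $F$ is differentiable almost everywhere. At each point of differentiability, $J=DF(y)$ satisfies (1) for best-gain runs, and*

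$$J\mathbf 1=J^\top\mathbf 1=\mathbf 1,\qquad\|I-J\|\le1,\qquad\|J\|_F^2\le2\operatorname{tr}J.$$

*If $y\sim\mathcal N(\mu,\sigma^2I)$, the degrees of freedom of best-gain boosting satisfy*

$$\lim_{\lambda\to0}\ \sigma^{-2}\sum_i\operatorname{Cov}\big(F_\lambda(y)_i,y_i\big)=\mathbb E\operatorname{tr}J.\tag{4}$$

*Proof.* Theorem 2 and Rademacher's theorem give differentiability almost everywhere, the bound $\|I-J\|\le1$, and the double limit in (1).

Since $\partial\Phi(cr)=c\,\partial\Phi(r)$ for $c>0$, uniqueness in (2) gives $F(cy)=cF(y)$. Differentiating at $c=1$ gives $Jy=F(y)$. The row and column sums follow because $\rho(\theta)$ depends only on $Cy$ and lies in $H$. The inequality $\|e_i-Je_i\|^2\le1$ reads $\|Je_i\|^2\le2J_{ii}$, which we sum over $i$.

By (3), $F_\lambda(y)\to F(y)$ in mean square. Stein's (1981) identity $\mathbb E[F(y)(y-\mu)^\top]=\sigma^2\,\mathbb E\,DF(y)$, valid for Lipschitz maps, now gives (4). ∎

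## 4 Efficient Computation

In this section every projection has rank one, so $W=aa^\top$ for a unit vector $a\in H$. For a stump, $a$ is the centred and normalised indicator of one leaf. The same setting covers single decision rules of any depth, $\pm1$-valued trees fitted with an intercept, and componentwise linear regression.

Let $\mathcal A$ be the set of *atoms* $\pm a$, so that $\tau(r)=\max_{a\in\mathcal A}\langle a,r\rangle$. The *active set* $\mathcal A(r)$ consists of the maximisers. We make no general-position assumption on the atoms.

### 4.1 The residual path

Let $u(r)$ be the point of least norm in $\partial\tau(r)=\operatorname{conv}\mathcal A(r)$. We will repeatedly use the following fact:

$$\text{for }u\in\operatorname{conv}\mathcal A,\qquad u\in\partial\tau(r)\iff\langle u,r\rangle=\tau(r).\tag{5}$$

The polygonal shape of the path is known (Efron et al., 2004; Hastie et al., 2007; Burger et al., 2016). We prove the version we need.

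**Lemma 4 (Polygonal path).** *Suppose $\tau(Cy)>0$. Then $\rho$ follows a finite polygon*

$$z_0=Cy,\qquad z_j=z_{j-1}-\ell_ju_j,\qquad u_j=u(z_{j-1}),\qquad \ell_j>0\qquad(1\le j\le n),$$

*with $\tau(z_n)=0$ and $u_{n+1}:=u(z_n)=0$. The differences $d_j=u_j-u_{j+1}$ satisfy*

$$\langle d_j,z_j\rangle=0,\qquad\langle d_j,u_j\rangle\ge\|d_j\|^2>0.\tag{6}$$

*On edge $j$ we have $\rho'=-u_ju_j^\top\rho$. The vertex $z_j$ is reached at time*

$$s_j=\sum_{i\le j}\|u_i\|^{-2}\log\frac{\langle u_i,z_{i-1}\rangle}{\langle u_i,z_i\rangle},\qquad s_0=0,\quad s_n=\infty.\tag{7}$$

*Proof.* Suppose $\tau(z)>0$ and put $u=u(z)$, which is nonzero by (5). Minimality gives $\langle a,u\rangle\ge\|u\|^2$ for $a\in\mathcal A(z)$, with equality for at least one such $a$. Hence

$$\tau(z-\ell u)=\tau(z)-\ell\|u\|^2=\langle u,z-\ell u\rangle$$

for small $\ell>0$. By convexity, the $\ell\ge0$ for which this holds form a closed interval. The interval is bounded because $\tau\ge0$. Its right endpoint defines the next vertex.

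By (5), both $u_j$ and $u_{j+1}$ lie in $\partial\tau(z_j)$, so $\langle d_j,z_j\rangle=0$. They differ, since otherwise the edge could be extended. Minimality of $u_{j+1}$ gives $\langle d_j,u_{j+1}\rangle\ge0$. This proves (6) and $\|u_{j+1}\|<\|u_j\|$. As $u(\cdot)$ takes finitely many values, the construction ends, necessarily at $\tau=0$.

Along edge $j$ we have $u_ju_j^\top r=\tau(r)u_j\in\partial\Phi(r)$, so the stated motion solves (2). Under it, $\langle u_j,\rho\rangle$ decays exponentially at rate $\|u_j\|^2$, which gives (7). ∎

### 4.2 The closed form

**Theorem 5 (Retraining Jacobian).** *Fix $\theta>0$. For all $y$ outside a closed null set, there is $k$ with $s_{k-1}<\theta<s_k$, the map $F$ is analytic near $y$, and $\mathcal A(\rho(\theta))$ is constant near $y$. Moreover,*

$$\boxed{\,J=I-E_k\,S_{k-1}E_{k-1}\cdots S_1E_1\,C\,}\tag{8}$$

*where*

$$E_j=\exp\!\big(-(\min\{s_j,\theta\}-s_{j-1})\,u_ju_j^\top\big),\qquad S_j=I-\frac{d_jd_j^\top}{\langle d_j,u_j\rangle}.$$

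We call such $y$ *regular*.

*Proof. The directions are locally constant.* By (6),

$$\ell_j=\frac{\langle d_j,z_{j-1}\rangle}{\langle d_j,u_j\rangle},\qquad z_j=z_{j-1}-\ell_ju_j.$$

Only finitely many sequences $(u_1,\dots,u_n)$ occur. For each of them, these formulas and $z_0=Cy$ define linear functions $\ell_j(\cdot)$ and $z_j(\cdot)$ on all of $\mathbb R^N$. Consider the finitely many functionals $\ell_j(\cdot)$ and $\langle a-a',z_j(\cdot)\rangle$ with $a,a'\in\mathcal A$. Remove the kernels of those that are not identically zero.

Take a remaining $y$, for which necessarily $\tau(Cy)>0$, together with its own sequence of directions. For $y'$ near $y$, each functional keeps its sign or vanishes identically. Thus $\ell_j(y')>0$ and $\mathcal A(z_j(y'))=\mathcal A(z_j(y))$ for all $j$.

It follows that $u_j$ is a subgradient of $\tau$ at both $z_{j-1}(y')$ and $z_j(y')$, and hence on the segment between them. The polygon through the points $z_j(y')$, timed by (7), therefore solves (2). By uniqueness it is the path from $Cy'$.

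Since $\tau$ is affine on edge $j$, the active set in the interior of that edge is $\mathcal A(z_{j-1})\cap\mathcal A(z_j)$. So this set is locally constant too.

*The horizon is not a switching time.* For $1\le j<n$, the time $s_j$ in (7) is analytic near $y$. Moving $y$ along $u_1$ leaves $z_1,\dots,z_n$ unchanged, so the derivative of $s_j$ in that direction is $1/\tau(z_0)\ne0$. Each set $\{s_j=\theta\}$ is thus locally a hypersurface. Removing these sets leaves an open set of full measure.

*Differentiation.* On edge $j$ the path equals

$$\rho_j(s;y)=\exp\!\big(-(s-s_{j-1}(y))u_ju_j^\top\big)z_{j-1}(y),$$

which is analytic in $(s,y)$. Let $m_j(s)$ be its derivative with respect to $y$ in a direction $\xi$, at fixed $s$. Then $m_1(0)=C\xi$ and $m_j'=-u_ju_j^\top m_j$. This yields the factors $E_j$.

At a corner, $z_j(y)=\rho_j(s_j(y);y)=\rho_{j+1}(s_j(y);y)$. Denote derivatives in direction $\xi$ by dots and put $c=\tau(z_j)\dot s_j$. Then

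$$\dot z_j=m_j(s_j)-cu_j=m_{j+1}(s_j)-cu_{j+1}.$$

The identity $\langle d_j,z_j\rangle=0$ holds throughout a neighbourhood of $y$, so $c=\langle d_j,m_j(s_j)\rangle/\langle d_j,u_j\rangle$. Hence

$$m_{j+1}(s_j)=m_j(s_j)-cd_j=S_jm_j(s_j).$$

Since $J\xi=\xi-m_k(\theta)$, we obtain (8). ∎

The factor $S_j$ records the shift in a switching time. It is a saltation matrix in the sense of Aizerman and Gantmakher (1958). Convexity makes it depend only on the two adjacent directions, however many atoms enter or leave at the corner.

By (6), every factor in (8) has the form $I-\alpha vv^\top$ with $\|v\|=1$ and $0<\alpha\le1$. So $J$ is the AXIL matrix of a virtual ensemble of $2k-1$ rank-one learners, each with its own learning rate. Substituting (8) in (4) gives the degrees of freedom.

### 4.3 The backward operator and out-of-sample predictions

Each base learner is a function $a(\cdot)$ whose training values form the atom $a$. Call a query $x$ *identified* if some $e\in H$ satisfies $a(x)=\langle e,a\rangle$ for every base learner active at some time in $[0,\theta]$. For a combination $v$ of these atoms, write $v(x)=\langle e,v\rangle$. This is the value at $x$ of the same combination of base learners.

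Training points are identified, with $e=Ce_i$. Every $x$ is identified if the atoms of these learners, taken up to sign, are linearly independent. Some condition is needed, because two splits can agree on the training set and disagree at $x$.

Let $y$ be regular and $x$ identified. By compactness, all other atoms stay a positive distance below the maximum along the path. By Lemma 1 and contraction, they are never selected in a best-gain run when $y'$ is near $y$ and $\lambda$ is small. The retrained prediction at $x$ is then $\bar y'+\langle e,F_\lambda(y')\rangle$. Its limit $f(x;y')$ therefore satisfies

$$f(x;y+\delta)=\langle j_x,y+\delta\rangle+O(\|\delta\|^2),\qquad j_x=\tfrac1N\mathbf 1+J^\top e.$$

**Corollary 6 (Backward operator).** *Write each factor of (8) as $I-cvv^\top$. Start from $w=0$ and process the factors in the order $E_k,S_{k-1},\dots,E_1$, using*

$$w\leftarrow w+c\,\big(v(x)-\langle v,w\rangle\big)\,v.\tag{9}$$

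*The final vector satisfies $j_x=w+\frac1N\mathbf 1$. Given the path, the cost is $O(kN)$.*

*Proof.* Update (9) multiplies $e-w$ by the symmetric matrix $I-cvv^\top$, which preserves $H$. At the end, $e-w=(I-J)^\top e$. ∎

## 5 Algorithms

### 5.1 Attribution from one fitted model

For vectors $v,v'$ with $\langle v-v',v\rangle>0$, define

$$S(v,v')=I-\frac{(v-v')(v-v')^\top}{\langle v-v',v\rangle}.$$

This is the symmetric rank-one update of quasi-Newton methods (Nocedal and Wright, 2006). Both kinds of factor in (8) equal $S(v,v')$ for suitable velocities of the path. Velocities can in turn be estimated by averaging consecutive trees. Let $f_t$ be the fitted model after $t$ trees, and let $\hat y_t$ be its vector of training predictions.

**Algorithm 1 (Retraining weights for a query $x$).**

1. Set $b=\lceil\lambda^{-5/6}\rceil$. For $1\le i\le\lfloor T/b\rfloor$, compute
$$v_i=\frac{\hat y_{ib}-\hat y_{(i-1)b}}{b\lambda},\qquad v_i(x)=\frac{f_{ib}(x)-f_{(i-1)b}(x)}{b\lambda}.$$
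2. Keep block $i$ if it has two neighbours and $\|v_{i+1}-v_{i-1}\|\le\lambda^{1/12}\|Cy\|$.
3. Set $w=0$. For each pair $i<i'$ of consecutive kept blocks, from last to first, put $d=v_i-v_{i'}$. If $\langle d,v_i\rangle>0$, update
$$w\leftarrow w+\frac{v_i(x)-v_{i'}(x)-\langle d,w\rangle}{\langle d,v_i\rangle}\,d.$$
4. Return $\hat\jmath_x=w+\frac1N\mathbf 1$.

**Theorem 7 (One run suffices).** *Let the learners have rank one, let $y$ be regular and let $x$ be identified. For best-gain runs with $\lambda T=\theta$,*

$$\|\hat\jmath_x-j_x\|=O(\lambda^{1/6})\qquad\text{as }\lambda\to0.$$

*The constant depends on the data, $\theta$ and $x$, but not on tie-breaking.*

*Proof.* Put $\Delta=b\lambda\asymp\lambda^{1/6}$, and let $\bar v_i$ be the average of $-\rho'$ over $[(i-1)\Delta,i\Delta]$. Lemma 1 gives

$$v_i=\bar v_i+O(\sqrt\lambda/\Delta)=\bar v_i+O(\Delta^2).$$

The velocity $-\rho'$ is Lipschitz on each edge and has a jump of size $\tau(z_j)\|d_j\|>0$ at $s_j$. For small $\lambda$, a block with a switching time in its interior is therefore discarded. A block that lies on one edge together with both its neighbours is kept, since $\Delta=o(\lambda^{1/12})$. So every kept block lies on a single edge, and the kept blocks cover each edge up to time $O(\Delta)$ at its ends.

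Consider consecutive kept blocks on edge $j$, separated by time $h\asymp\Delta$. Then $\bar v_i$ is a positive multiple of $u_j$, and $\bar v_{i'}=e^{-h\|u_j\|^2}\bar v_i$. Consequently

$$S(\bar v_i,\bar v_{i'})=\exp(-hu_ju_j^\top).$$

In the fraction defining $S$, the numerator has order $\Delta^2$ and the denominator is positive of order $\Delta$. Replacing $\bar v$ by $v$ changes them by $O(\Delta^3)$ and $O(\Delta^2)$ respectively. The denominator stays positive and $S$ changes by $O(\Delta^2)$. The exact factors along edge $j$ multiply to $E_j+O(\Delta)$.

For the pair of blocks on either side of $s_j$, we have $(v_i,v_{i'})=\tau(z_j)(u_j,u_{j+1})+O(\Delta)$. The function $S$ is invariant under common scaling and, by (6), smooth near this pair. Thus $S(v_i,v_{i'})=S_j+O(\Delta)$.

There are $O(1/\Delta)$ pairs of the first kind and $k-1$ of the second, so the errors sum to $O(\Delta)$. All exact factors have norm at most one, so the product also has error $O(\Delta)$. Finally, $v_i(x)=\langle e,v_i\rangle$ for small $\lambda$, and step 3 is update (9). ∎

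### 5.2 Trees of any size at a fixed learning rate

Return to an arbitrary list $\mathcal P$ and an arbitrary selection rule. Fix a perturbation size $\sigma>0$, which need not be small, and let $Z\sim\mathcal N(0,I_N)$. We score an attribution matrix $A$ by its mean squared error in predicting the retrained fitted values:

$$\mathcal E(A)=\frac1N\min_{\beta\in\mathbb R^N}\mathbb E\,\|F_\lambda(y+\sigma Z)-\beta-\sigma AZ\|^2.$$

Set $p=2\lceil\lambda^{-1}\log_2|\mathcal P|\rceil$, $\nu=\lceil p\lambda\rceil$ and $\eta=\lambda/\nu$. Define

$$\psi(r)=\Big(\frac1{|\mathcal P|}\sum_{W\in\mathcal P}\|Wr\|^p\Big)^{1/p},\qquad\Psi=\tfrac12\psi^2.$$

The *smoothed run* is $x_0=Cy$, $x_{t+1}=x_t-\eta\nabla\Psi(x_t)$, with output $G(y)=y-x_{\nu T}$.

**Algorithm 2.** Draw independent copies $Z_1,\dots,Z_m$ of $Z$ and return the requested rows of

$$\hat A=\frac1m\sum_{l=1}^mDG(y+\sigma Z_l).$$

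To obtain row $i$ of $DG$, start from $h=Ce_i$, apply $h\leftarrow h-\eta\nabla^2\Psi(x_t)h$ for $t=\nu T-1,\dots,0$, and return $e_i-h$.

**Theorem 8 (Near-optimal additive attribution).** *Let $s_y^2=\|Cy\|^2/N$, and let $\mathcal D$ be the deficit of the run on $y+\sigma Z$. For all $N$, $T$ and $\lambda$,*

$$\mathbb E\,\mathcal E(\hat A)\le\min_A\mathcal E(A)+14\lambda(s_y^2+\sigma^2)+\frac{\sigma^2}{m}+\frac{2\,\mathbb E\mathcal D}{N}.$$

*Wherever $J$ exists, $\mathbb E\hat A\to J$ as first $\lambda\to0$ and then $\sigma\to0$.*

*Proof. Smoothness.* Write $\operatorname{avg}$ for the average over $\mathcal P$. Where $\psi>0$, we have $\nabla\Psi(r)=B_rr$ with

$$B_r=\psi^{2-p}\operatorname{avg}\|Wr\|^{p-2}W.$$

Jensen's inequality gives $0\preceq B_r\preceq I$. Differentiating again,

$$\nabla^2\Psi=B_r+(p-2)\psi^{2-p}\operatorname{avg}\|Wr\|^{p-4}(Wr)(Wr)^\top-(p-2)\psi^{-2}\nabla\Psi\nabla\Psi^\top.$$

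Convexity and $(Wr)(Wr)^\top\preceq\|Wr\|^2W$ give $0\preceq\nabla^2\Psi\preceq(p-1)I$. The gradient extends continuously by zero to the proper subspace $\{\psi=0\}$. Since $\eta\le1/p$, every step is nonexpansive.

An iterate outside $\{\psi=0\}$ stays outside, because $I-\eta B_r$ is invertible and fixes that subspace pointwise. So the chain rule used in Algorithm 2 holds almost surely, and $\|I-DG\|\le1$.

*Accuracy.* We have $\psi^2\le\tau^2\le|\mathcal P|^{2/p}\psi^2\le(1+\lambda)\psi^2$. Lemma 1 therefore gives $\|G(y')-F(y')\|^2\le4\lambda\|Cy'\|^2$ for every $y'$. Combining this with (3),

$$\|G(y')-F_\lambda(y')\|^2\le14\lambda\|Cy'\|^2+2\mathcal D.\tag{10}$$

*Risk.* The variables $1,Z^{(1)},\dots,Z^{(N)}$, where $Z^{(i)}$ are the coordinates of $Z$, are orthonormal. Hence $\mathcal E$ is minimised by $A^*=\sigma^{-1}\mathbb E[F_\lambda(y+\sigma Z)Z^\top]$, and

$$\mathcal E(A)-\mathcal E(A^*)=\frac{\sigma^2}{N}\|A-A^*\|_F^2.$$

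Stein's identity gives $\mathbb E\hat A=\sigma^{-1}\mathbb E[G(y+\sigma Z)Z^\top]$. By Bessel's inequality and (10),

$$\sigma^2\|\mathbb E\hat A-A^*\|_F^2\le\mathbb E\|(G-F_\lambda)(y+\sigma Z)\|^2\le14\lambda N(s_y^2+\sigma^2)+2\,\mathbb E\mathcal D.$$

Also $\mathbb E\|\hat A-\mathbb E\hat A\|_F^2\le m^{-1}\mathbb E\|I-DG\|_F^2\le N/m$. Adding bias and variance proves the bound.

As $\lambda\to0$, $\mathbb E\hat A$ tends to $\sigma^{-1}\mathbb E[(F(y+\sigma Z)-F(y))Z^\top]$. This tends to $J$ as $\sigma\to0$, by dominated convergence. ∎

The bound does not grow with the horizon. For best-gain runs it is informative when the retraining variance per instance is large compared with $\lambda(s_y^2+\sigma^2)$.

## 6 Complexity

Let $\Gamma\ge N$ bound the number of arithmetic operations needed to evaluate the polynomial $\psi^p$. Reverse-mode differentiation (Baur and Strassen, 1983) computes gradients and Hessian–vector products in $O(\Gamma)$ operations. Since $\nu\le2\log_2|\mathcal P|+3$, the costs are as follows.

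| Method | Includes tree selection? | Time per prediction |
|---|---|---|
| AXIL | No | $O(TN)$ |
| Corollary 6, given the path | Yes, exactly in the limit | $O(kN)$ |
| Algorithm 1 | Yes, consistently | $O(T+\theta\lambda^{-1/6}N+N)$, after $O(TN)$ setup |
| Algorithm 2 | Yes, within Theorem 8 | $O(mT\Gamma\log\lvert\mathcal P\rvert)$ |

Theorem 7 is asymptotic: its proof needs the blocks to be shorter than the edges of the path. Theorem 8 has no such requirement.

For stumps on $M$ presorted features, $\Gamma=O(NM\log p)$, while one training round costs $O(NM)$. Algorithm 2 thus finds all $N$ weights of a prediction for the cost of $O(m\log|\mathcal P|\log p)$ training runs.

For deeper trees, consider the dynamic program that maximises a sum of leaf gains over recursive splits. Replace each leaf gain $g$ by the power series $e^{\zeta g}$, sums by products, and maxima by sums. The coefficient of $\zeta^{p/2}$ in the result is $|\mathcal P|\psi^p/(p/2)!$. So $\Gamma$ is $O(p^2)$ times the cost of that exact search, which can be much greater than the cost of a top-down search.

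## 7 Boundary Results

### 7.1 Fixed-structure weights can miss almost everything

For an isotropic perturbation $\xi$, the correlation between the change $K\xi$ predicted by AXIL and the retraining response $J\xi$ is

$$\operatorname{corr}(K,J)=\frac{\operatorname{tr}(K^\top J)}{\|K\|_F\|J\|_F}.$$

**Theorem 9 (Asymptotic orthogonality).**

*(i) Let the learners have rank one, let $y$ be regular, and let $q=\dim\operatorname{span}\mathcal A(\rho(\theta))$. Every run with $\lambda T=\theta$ satisfies*

$$\operatorname{tr}K\le1+\theta,\qquad\operatorname{tr}J\ge\frac q2,\qquad|\operatorname{corr}(K,J)|\le\frac{2(1+\theta)}{\sqrt q}.$$

*(ii) Fix $\theta,\sigma>0$. Take stumps on one feature with $N$ distinct values, where $4\mid N$, and minimum leaf size $N/4$. There is a nondecreasing mean vector $\mu$ with entries in $[-\sqrt3,\sqrt3]$ such that, for large $N$ and $y\sim\mathcal N(\mu,\sigma^2I)$,*

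$$q\ge c\,(N/\log N)^{1/3}$$

*with probability at least $1-1/N$. Here $c>0$ depends only on $\theta$ and $\sigma$.*

*Proof.* See Appendix B. ∎

In this model the correlation is $O((\log N/N)^{1/6})$, and the true degrees of freedom diverge while $\operatorname{tr}K$ stays bounded. Hastie (2007) observed a gap in degrees of freedom numerically in a similar model. The exponent $1/3$ agrees with the cube-root behaviour of split points (Bühlmann and Yu, 2002).

### 7.2 Impossibility: top-down trees

A top-down tree takes the best root split and then the best split within each child. The resulting tree need not have maximal gain.

**Proposition 10.** *Take the 16 instances $x\in\{\pm1\}^4$, the targets $y=x_1x_2+x_3x_4$, and top-down trees of depth two. For every $\theta>0$ there are $c_1,c_2,\sigma_0>0$ such that, whenever $\lambda\le\frac12$, $\lambda T=\theta$ and $0<\sigma\le\sigma_0$,*

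$$\mathcal E(0)\ge c_1,\qquad\min_A\mathcal E(A)\ge(1-c_2\sigma^2)\,\mathcal E(0).$$

*Proof.* See Appendix C. ∎

Arbitrarily small perturbations thus move the fit by a fixed amount, however small the learning rate. The best additive attribution explains a vanishing share of that movement. In particular, the deficit cannot be dropped from (3).

### 7.3 Summary

| Learner | Stable as $\lambda\to0$? | Attribution under retraining |
|---|---|---|
| Best-gain, rank one | Yes | Closed form, recoverable from one run |
| Best-gain trees of any size | Yes | Exact decomposition, approximated by Algorithm 2 |
| Gain within a factor $1+\kappa$ of best | Up to $\sqrt\kappa\,\lVert Cy\rVert$ | Theorem 8, with the deficit term |
| Top-down, depth two | Not in general | Every additive attribution can fail |

## 8 Conclusion

Selecting the best tree is a discontinuous operation, but repeating it with a small learning rate produces a contraction. The derivative of that contraction gives exact instance weights that include tree selection. For rank-one learners these weights can be read from a single training curve, at the same order of cost as fixed-structure weights, and the two can be almost uncorrelated. Three questions remain open here: a closed form for trees with several free leaf values, the effect of deleting instances, and the extension to other losses.

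## Appendix A. Proof of Lemma 1

We use the standard comparison argument for discretised subgradient flows (see Nochetto et al., 2000). Homogeneity removes the dependence on the horizon.

Put $R=\|Cy\|$ and $g_t=\nabla(\frac12\psi_t^2)(x_t)$. The seminorm $\psi_t$ is 1-Lipschitz, so $\|g_t\|\le\psi_t(x_t)$. Euler's identity gives $\langle g_t,x_t\rangle=\psi_t(x_t)^2$. Hence $\|x_{t+1}\|^2\le\|x_t\|^2-\eta\psi_t(x_t)^2$, and

$$\eta\sum_t\|g_t\|^2\le\eta\sum_t\psi_t(x_t)^2\le R^2.$$

Likewise $\gamma=-\rho'$ satisfies $\|\gamma\|^2\le\tau(\rho)^2=\langle\gamma,\rho\rangle$, so $\int_0^\infty\|\gamma\|^2\le R^2/2$.

Let $\epsilon_t=\frac12(\tau(x_t)^2-\psi_t(x_t)^2)$. Convexity and $\psi_t\le\tau$ give

$$\langle\gamma,x_t-\rho\rangle\le\Phi(x_t)-\Phi(\rho),\qquad\langle g_t,\rho-x_t\rangle\le\Phi(\rho)-\Phi(x_t)+\epsilon_t.$$

On $[t\eta,(t+1)\eta]$ put $x(s)=x_t-(s-t\eta)g_t$. Adding the two inequalities, for almost every such $s$,

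$$\frac{d}{ds}\tfrac12\|x-\rho\|^2=\langle\gamma-g_t,x-\rho\rangle\le\epsilon_t+(s-t\eta)\|g_t\|^2+\eta\|\gamma\|\|g_t\|.$$

Integrating and applying Cauchy–Schwarz,

$$\|x_n-\rho(n\eta)\|^2\le2\eta\sum_{t<n}\epsilon_t+(1+\sqrt2)\eta R^2.\qquad∎$$

*Sharpness.* Take orthonormal $b_0,\dots,b_{2T}\in H$, atoms $(b_0+b_i)/\sqrt2$ for $i\ge1$, targets $y=b_0$, and $\lambda=1/T$. Consider a run that always selects an unused atom. The residual's coefficient on $b_0$ stays at least $\frac12$, and each used $b_i$ has coefficient in $[-\frac12,-\frac\lambda4]$. So the run is best-gain. Two such runs on disjoint sets of atoms end at squared distance at least $2T(\lambda/4)^2=\lambda/8$.

## Appendix B. Proof of Theorem 9

**(i)** Let $K_t$ be the AXIL matrix after $t$ rounds, with selected atoms $a_t$. Then

$$K=\tfrac1N\mathbf 1\mathbf 1^\top+\lambda\sum_ta_ta_t^\top(I-K_{t-1}),\qquad\|I-K_{t-1}\|\le1.$$

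So $K$ has nuclear norm, and hence trace, at most $1+\theta$. Since $\|J\|\le2$, we get $|\operatorname{tr}(K^\top J)|\le2(1+\theta)$. Also $\|K\|_F\ge1$, because $K\mathbf 1=\mathbf 1$.

By Theorem 5, the equations $\langle a-a',\rho(\theta)\rangle=0$ for active $a,a'$ hold throughout a neighbourhood of $y$. The range of $I-J$ is therefore orthogonal to $\mathbf 1$ and to at least $q-1$ independent vectors of $H$. So $I-J$ has rank at most $N-q$, and $J$ is the identity on a subspace of dimension $q$. Thus $q\le\|J\|_F^2\le2\operatorname{tr}J$, and (i) follows.

**(ii)** Order the instances by the feature and put $\omega_i=\sqrt{i(N-i)/N}$. The atoms are $\pm a_i$ for $N/4\le i\le3N/4$, where $\langle a_i,r\rangle=\omega_i^{-1}\sum_{j>i}r_j$ for $r\in H$.

*Active atoms stay active.* This reflects the monotonicity of step-function paths noted by Hastie et al. (2007). Consider an active set $\{\varepsilon_la_{i_l}\}$ with signs $\varepsilon_l$. Let $V$ interpolate linearly between $V(0)=0$, $V(i_l)=\varepsilon_l\omega_{i_l}$ and $V(N)=0$. Put $v_j=V(j-1)-V(j)$.

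Then $v\in H$ and $\langle\varepsilon_la_{i_l},v\rangle=1$ for each $l$. The vector $v$ is constant between the points $i_l$. Because $\omega$ is concave and nonnegative, the jump of $v$ at $i_l$ has sign $\varepsilon_l$. So $v$ is a nonnegative combination of the active atoms, and taking the inner product with $v$ shows that the coefficients sum to $\|v\|^2$.

Hence $u=v/\|v\|^2$ lies in their convex hull and has inner product $\|u\|^2$ with each of them. It is therefore the least-norm point, and all these atoms remain tied along the edge. Distinct splits give independent atoms, so $F(y)$ is a step function with at most $q$ jumps.

*The mean vector.* Construct $v$ from all the atoms $+a_i$, and set $\mu=\sqrt N\,v$. Its entries increase from $-\sqrt3$ to $\sqrt3$, so $\|v\|^2\le3$. As a function of a real variable, $\omega$ has second derivative at most $-2N^{-3/2}$. Thus

$$\mu_{i+1}-\mu_i\ge2/N\qquad(N/4<i<3N/4).$$

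All the atoms $+a_i$ are active at $\mu$, and $u$ is parallel to $\mu$. So $F(\mu)=\alpha\mu$, where $\alpha=1-e^{-\theta/\|v\|^2}\ge1-e^{-\theta/3}$.

*Lower bound.* Write $y=\mu+\sigma Z$ and $\delta=F(y)-F(\mu)$. On the central $N/2$ indices, $F(y)$ has at most $q+1$ constant stretches. A stretch of length $n$ contributes at least $(2\alpha/N)^2(n^3-n)/12$ to $\|\delta\|^2$. By convexity of $n^3$,

$$\|\delta\|^2\ge\frac{\alpha^2N}{24(q+1)^2}-\frac1{6N}.$$

*Upper bound.* Theorem 2 gives $\|\sigma Z-\delta\|\le\|\sigma Z\|$, that is, $\|\delta\|^2\le2\sigma\langle Z,\delta\rangle$. The vector $\delta$ lies in the span of $\mathbf 1$, $\mu$ and $q$ atoms. For each $q$ there are at most $N^q$ such subspaces, each of dimension at most $q+2$.

Use the bound $\Pr(\chi_n^2>2n+3t)\le e^{-t}$ (Laurent and Massart, 2000) with $t=(q+2)\log N$, and take a union over all $q$ and all these subspaces. With probability at least $1-1/N$, every corresponding projection of $Z$ has squared norm at most $5(q+2)\log N$. On this event,

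$$\|\delta\|^2\le20\sigma^2(q+2)\log N.$$

Comparing the two bounds proves (ii). ∎

## Appendix C. Proof of Proposition 10

Write $\hat r(S)$ for the coefficient of $\prod_{i\in S}x_i$ in $r$. Splitting the root on $x_i$ gains $16\hat r(\{i\})^2$. Splitting the child $x_i=\pm1$ on $x_j$ gains a further $8(\hat r(\{j\})\pm\hat r(\{i,j\}))^2$. A tree that uses $x_i$ and then $x_j$ in both children multiplies $\hat r(S)$ by $1-\lambda$ for $S\subseteq\{i,j\}$, and leaves the other coefficients unchanged.

Let $\Omega=\{\sigma\|Z\|\le e^{-2\theta}/2\}$. On $\Omega$, each coefficient of $\sigma Z$ has magnitude at most $e^{-2\theta}/8$. Also $(1-\lambda)^T\ge e^{-2\theta}$.

Call $\{1,2\}$ and $\{3,4\}$ the two pairs. By induction, on $\Omega$ both children of every tree split on the partner of the root variable. Indeed, $|\hat r(\{j\})\pm\hat r(\{i,j\})|$ is at least $\frac34e^{-2\theta}$ for the partner and at most $\frac14e^{-2\theta}$ otherwise. The sequence of trees is therefore determined, almost surely, by the four numbers $|\hat Z(\{i\})|$. In particular, it is the same for $Z$ and $-Z$.

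*Explained variance.* Let $U=\frac12\big(F_\lambda(y+\sigma Z)-F_\lambda(y-\sigma Z)\big)$. On $\Omega$ we have $U=\sigma KZ$ with $\|K\|\le2$. Off $\Omega$ we have $\|U\|\le2(\|y\|+\sigma\|Z\|)\le c\,\sigma\|Z\|$, with $c$ depending only on $\theta$. By the symmetry of $Z$ and Bessel's inequality,

$$16\big(\mathcal E(0)-\min_A\mathcal E(A)\big)=\|\mathbb E[UZ^\top]\|_F^2\le\mathbb E\|U\|^2=O(\sigma^2).$$

*Total variance.* Consider the event that $\|Z\|\le1$ and

$$\max_{i\le2}|\hat Z(\{i\})|>e^{2\theta}\max_{i\ge3}|\hat Z(\{i\})|.$$

Its probability is positive and depends only on $\theta$. For small $\sigma$ it lies in $\Omega$, and on it every tree uses the first pair. The fit is then $\alpha x_1x_2+O(\sigma)$, where $\alpha=1-(1-\lambda)^T\ge1-e^{-\theta}$. Exchanging the pairs gives an equally likely event on which the fit is $\alpha x_3x_4+O(\sigma)$. Hence $\mathcal E(0)\ge c_1>0$ for small $\sigma$, uniformly in $\lambda$. Together with the previous bound, this proves the proposition. ∎

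## Appendix D. Worked example ($N=4$, $\theta=\log8$)

We use the targets $y=(1,2,3,4)^\top$ and the two partitions from the example of Geertsema and Lu (2023), but let each round choose between the partitions. The atoms are $\pm a_1$ and $\pm a_2$, where

$$a_1=\tfrac12(-1,-1,1,1)^\top,\qquad a_2=\tfrac12(-1,1,-1,1)^\top.$$

*The path.* In the basis $(a_1,a_2)$ it starts at $z_0=(2,1)$ with $u_1=(1,0)$. It reaches $z_1=(1,1)$ at time $\log2$, continues with $u_2=(\frac12,\frac12)$, and ends at $\rho(\theta)=(\frac12,\frac12)$.

*The weights.* On this plane,

$$E_2S_1E_1=\frac12\begin{pmatrix}\frac12&\frac12\\[2pt]\frac12&\frac12\end{pmatrix}\begin{pmatrix}\frac12&0\\[2pt]0&1\end{pmatrix}=\begin{pmatrix}\frac18&\frac14\\[2pt]\frac18&\frac14\end{pmatrix},$$

whereas $I-K\to\operatorname{diag}(\frac14,\frac12)$. The third rows of $J$ and of $\lim K$ are therefore

$$\tfrac14(1,-1,3,1)\qquad\text{and}\qquad\tfrac1{16}(3,-1,9,5).$$

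Both sum to one, and both reproduce the fitted value $3$.

*Direct check.* For nearby targets with coordinates $c_i=\langle a_i,y\rangle$, solving (2) gives $\rho(\theta)=\sqrt{c_1c_2/8}\,(a_1+a_2)$ in this plane. The third entry of $a_1+a_2$ is zero, so the retrained value is

$$F(y)_3=\bar y+\tfrac12(c_1-c_2)=\tfrac14(y_1-y_2+3y_3+y_4).$$

These are the weights given by $J$.
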